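# DIIS without safeguards: convergence and speed-up from most nearby starting values when the iteration matrix is symmetric and definite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the DIIS method (Anderson acceleration) with a sliding history of $m+1$ iterates and without restarts, regularization or a bound on the coefficients. The Jacobian $J$ at the root is assumed to be self-adjoint, with spectrum in an interval $[\gamma,\Gamma]$ contained either in $(0,1)$ or in $(1,m+2)$. We prove local convergence for nonlinear problems under one explicit condition on the starting value, with constants independent of the dimension. In finite dimensions the condition holds on a set of density one at the root, provided $J$ has more than $m$ distinct eigenvalues. For $m\ge2$, closeness to the root alone does not even keep the iterates near it. Our bound for the convergence factor is given by an eigenvalue equation for a Toeplitz matrix, and is attained on linear problems if the initial history may be prescribed. In the first case it guarantees a speed-up tending to $1+\cos(\pi/(m+2))$ as $\gamma\to0$, so DIIS nearly halves the worst-case iteration count. In the second case it gives convergence for $\Gamma<m+2$, whereas the basic iteration needs $\Gamma<2$.

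**Mathematics Subject Classification (2020).** 65B99; 65H10; 65J15.

**Keywords.** DIIS, Anderson acceleration, Pulay mixing, local convergence, convergence factor, cross-ratio.

## 1. Introduction

Pulay's DIIS method [12], which in the form considered here coincides with Anderson acceleration [2], is the usual means of speeding up the fixed point iterations of electronic structure theory. Given an equation
$$g(x^*)=0, \tag{1.1}$$
it replaces the basic step $x_{n+1}=x_n-g(x_n)$ by
$$x_{n+1}=\sum_{i=\ell(n)}^n c_i\,\big(x_i-g(x_i)\big),\qquad \ell(n)=\max\{0,n-m\}. \tag{1.2}$$
The $c_i$ minimize $\|\sum_i c_ig(x_i)\|$ subject to $\sum_i c_i=1$. The depth $m\geq1$ is fixed, and usually small.

Rohwedder and Schneider [14] record two pieces of practical experience. DIIS needs about half as many steps as the basic iteration, and it sometimes converges where the basic iteration does not. They relate DIIS with full history to GMRES (see also [16]), and ask what dropping old iterates does on mildly nonlinear problems. Their convergence theorem requires a Jacobian close to the identity and uniformly independent residual differences at every step.

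A hypothesis of the latter kind has remained part of the theory for $m\ge 2$. Toth and Kelley [15] assume that the coefficients stay bounded, and the one-step estimates in [5, 11] need related assumptions. Such conditions concern the entire run and cannot be checked in advance. Chupin, Dupuy, Legendre and Séré [3] remove them by changing the rule for $\ell(n)$. For $m=1$ and a contractive basic iteration the coefficients can be controlled directly [13, 15]. The dependence of the convergence factor on the starting value is studied in [4]. Garner, Lerman and Zhang [7] proved that a sliding history improves the convergence factor for symmetric problems, and Lerman and Zhang [9] continue that study. Their nonlinear results again rest on a coefficient bound, either imposed or assumed.

In this paper we treat (1.2) as it stands. We suppose that $J=g'(x^*)$ is self-adjoint and positive definite, with spectrum on one side of $1$. Every self-adjoint positive definite Jacobian has this property once $g$ is multiplied by a sufficiently small damping parameter.

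In Section 3 we determine the worst-case convergence factor $\sigma$ for linear problems of this class with arbitrary initial history (Theorem 3.2). Figure 1 shows two consequences, which correspond to the two observations of [14]. This linear part may overlap with estimates in [7, 9, 13], particularly for $m=1$.

| depth $m$ | 0 (basic) | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| spectrum in $[\gamma,1]$: speed-up as $\gamma\to0$ | 1 | 1.50 | 1.71 | 1.87 | 1.92 | 1.95 |
| spectrum in $[1,\Gamma]$: convergence for $\Gamma<$ | 2 | 3 | 4 | 6 | 8 | 10 |

*Figure 1: Worst-case behaviour of DIIS on symmetric linear problems with arbitrary initial history.*

Section 4 contains the main result, Theorem 4.2. If the spectrum stays away from $1$ and $\sigma<1$, then DIIS converges on the nonlinear problem with factor at most $\sigma$, under a condition on $x_0$ alone. Linear independence of the stored residuals and boundedness of the coefficients are conclusions of the theorem. To our knowledge this is the first result of its kind for a sliding history of arbitrary depth. In Section 5 we show that for $m\ge2$ and a generic nonlinearity in dimension at least three, some starting values arbitrarily close to $x^*$ must be excluded.

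The danger for DIIS is a sudden large gain: the residual may fall to the size of the nonlinear errors carried by the older iterates. For restarted methods and symmetric matrices, such gains are excluded by monotonicity arguments going back to Akaike [1] and Forsythe [6]. We find a substitute for the sliding history. The history determines $m+2$ points on the real line, and a DIIS step moves them essentially by a Möbius transformation. Their cross-ratios can therefore degenerate only slowly.

## 2. Notations and basic facts

Let $V$ be a real Hilbert space, of finite or infinite dimension. Let $J$ be self-adjoint with $\gamma I\le J\le\Gamma I$, where $\gamma>0$, and let $K:=I-J$ be the iteration matrix of the basic scheme. The letters $c,C$ denote positive constants depending only on $m,\gamma,\Gamma$. The same applies to the constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and, before Section 5, in $O(\cdot)$.

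We write $g_n=g(x_n)$ and call $g_{\ell(n)},\dots,g_n$ the *$n$-th history*. The point of least norm in its affine hull is $s_n:=\sum_ic_ig_i$. With $\rho_n:=\|s_n\|$, the optimality condition reads
$$\langle s_n,g_i\rangle=\rho_n^2\qquad(\ell(n)\le i\le n). \tag{2.1}$$
For $\rho_n>0$ we set
$$\lambda_n:=\frac{\langle s_n,Js_n\rangle}{\rho_n^2}\in[\gamma,\Gamma],\qquad \eta_n:=\frac{\|g_{n+1}-Ks_n\|}{\rho_n}.$$
Thus
$$\rho_{n+1}\le\|g_{n+1}\|\le(\|K\|+\eta_n)\rho_n. \tag{2.2}$$
If $g(x)=J(x-x^*)+N(x)$, then (1.2) gives
$$J(x_{n+1}-x^*)=Ks_n-\sum_ic_iN(x_i). \tag{2.3}$$
In particular, $\eta_n=0$ for linear problems.

**Lemma 2.1.** *(Size of the coefficients)* *If $\rho_j>0$ and $\eta_j\le\gamma/2$ for $\ell(n)\le j<n$, then the coefficients of step $n$ are unique, and $\sum_i|c_i|\lesssim1$.*

*Proof.* For each such $j$, take the inner product of $s_n=\sum_ic_ig_i$ with $s_j$. Since $\ell(j)\le\ell(n)$, (2.1) gives
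$$\sum_{i=j+1}^nc_i\Big(1-\frac{\langle g_i,s_j\rangle}{\rho_j^2}\Big)=1-\frac{\langle s_n,s_j\rangle}{\rho_j^2}.$$
This is a triangular system of order at most $m$. Its entries and right hand side are bounded by (2.2), and its diagonal entries are at least $\lambda_j-\eta_j\ge\gamma/2$. The remaining coefficient is fixed by $\sum_ic_i=1$. □

## 3. The convergence factor for linear problems

### 3.1. Definition and statement

We distinguish two cases:
$$\text{(A)}\quad\gamma<1,\ \Gamma\le1,\qquad\qquad\text{(B)}\quad\gamma\ge1,\ \Gamma>1.$$

**Definition 3.1.** Let $T(\sigma)=(\sigma^{|i-j|})_{i,j=0}^{m+1}$ be the Kac–Murdock–Szegő matrix [8]. In case (A), $\sigma\in(0,1)$ is defined by $\lambda_{\min}(T(\sigma))=\gamma$. In case (B), $\sigma>0$ is defined by $\lambda_{\max}(T(\sigma))=\Gamma$.

Existence and uniqueness are checked in Section 3.2.

**Theorem 3.2.** *(Worst-case factor of linear DIIS)* *Assume (A) or (B), and let $g(x)=J(x-x^*)$. Let $x_0,\dots,x_m$ be arbitrary, and let (1.2) be used for $n\ge m$.*

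*(i) There holds $\|g_n\|\lesssim\sigma^n\|g_m\|$ for all $n\ge m$.*

*(ii) Let $V=\mathbb R^{m+1}$, with $J=\gamma I$ in case (A) and $J=\Gamma I$ in case (B). For suitable $x_0,\dots,x_m$, all histories are linearly independent and $\|g_n\|=\sigma^n$ for all $n$.*

*(iii) In case (A), with $\mu_m:=1+\cos\frac{\pi}{m+2}$,*
$$\mu_m\gamma\le\sinh\log\frac1\sigma\le\frac{\mu_m\gamma}{1-\gamma},\qquad\text{so that}\qquad\lim_{\gamma\to0}\frac{\log\sigma}{\log(1-\gamma)}=\mu_m. \tag{3.1}$$
*In case (B), $\sigma<1$ if and only if $\Gamma<m+2$.*

In case (A) the basic iteration has worst-case factor $1-\gamma$. The limit in (3.1) therefore compares the worst-case iteration counts of the two methods.

### 3.2. A convexity argument

For $a=(a_1,\dots,a_{m+1})$, let $M(a)$ be the symmetric matrix with entries
$$M(a)_{ij}=e^{-(a_{i+1}+\dots+a_j)}\qquad(0\le i\le j\le m+1).$$
Then $M(\alpha,\dots,\alpha)=T(e^{-\alpha})$. If all $a_j$ are positive, $M(a)$ is the covariance matrix of a Gaussian Markov chain, so that
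$$
\begin{aligned}
v^TM(a)^{-1}v&=v_0^2+\sum_{j=1}^{m+1}\frac{(v_j-e^{-a_j}v_{j-1})^2}{1-e^{-2a_j}}\\
&=\frac{v_0^2+v_{m+1}^2}2+\sum_{j=1}^{m+1}\Big(\frac{v_{j-1}^2+v_j^2}{2}\coth a_j-\frac{v_{j-1}v_j}{\sinh a_j}\Big).
\end{aligned}\tag{3.2}
$$
Apply the Perron–Frobenius theorem after changing the sign of every second coordinate. It shows that the largest eigenvalue of $M(a)^{-1}$ is simple and has a strictly alternating eigenvector. For such a vector, (3.2) is convex in $a$ and has negative partial derivatives. Hence $\lambda_{\max}(T(e^{-\alpha})^{-1})$ decreases strictly from $\infty$ to $1$ on $0<\alpha<\infty$.

Likewise, $\lambda_{\max}(T(\sigma))$ is simple, has a positive eigenvector, and increases strictly from $1$ to $\infty$ on $0<\sigma<\infty$. This justifies Definition 3.1. From now on $\alpha:=\log(1/\sigma)$.

The next lemma allows for nonzero $\eta_j$, as will be needed in Section 4.

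**Lemma 3.3.** *Assume (A) or (B). There is $c>0$ such that, if $\rho_j>0$ and $\eta_j\le c$ for $i\le j<n$, then*
$$\rho_n\lesssim\sigma^{n-i}\exp\Big(C\sum_{j=i}^{n-1}\eta_j\Big)\rho_i .$$

*Proof.* We may assume $\rho_n>0$. Put $a_j=\log(\rho_{j-1}/\rho_j)$ for $i<j\le n$. By (2.2), $a_j\ge-C$, and $a_j>0$ in case (A).

Fix $l$ with $i\le l\le n-m-1$, and let $a=(a_{l+1},\dots,a_{l+m+1})$ and $\eta=\eta_l+\dots+\eta_{l+m}$. For $l\le h<j\le l+m+1$, the vector $g_{h+1}$ belongs to the $j$-th history. By (2.1),
$$\frac{\langle s_j,Ks_h\rangle}{\rho_j\rho_h}=\frac{\rho_j}{\rho_h}+O(\eta_h).$$
Since $K$ is self-adjoint, it follows that
$$\Big(\frac{\langle s_j,Ks_h\rangle}{\rho_j\rho_h}\Big)_{h,j=l}^{l+m+1}=M(a)-\operatorname{diag}(\lambda_l,\dots,\lambda_{l+m+1})+O(\eta). \tag{3.3}$$
The left hand side is positive semidefinite in case (A) and negative semidefinite in case (B). Hence $M(a)\ge(\gamma-C\eta)I$ or $M(a)\le(\Gamma+C\eta)I$, respectively.

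Let $v$ be a unit eigenvector of $T(\sigma)$ for the eigenvalue in Definition 3.1. Set $\Phi(a)=v^TM(a)^{-1}v$ in case (A) and $\Phi(a)=v^TM(a)v$ in case (B). In both cases $\Phi$ is convex with negative partial derivatives, and
$$\Phi(a)\le\Phi(\alpha,\dots,\alpha)+C\eta.$$
The tangent inequality at $(\alpha,\dots,\alpha)$ therefore yields
$$\sum_{h=1}^{m+1}\beta_h(a_{l+h}-\alpha)\ge-C\eta,$$
with fixed positive weights $\beta_h$ of sum $1$.

We add these inequalities over $l$. Each term $a_j-\alpha$, $i<j\le n$, receives a total weight in $[0,1]$, and this weight is $1$ for all but at most $2m$ indices. For these indices we use $a_j-\alpha\ge-C$. The result is $\sum_{j=i+1}^n(a_j-\alpha)\ge-C-C\sum_{j=i}^{n-1}\eta_j$, which is the assertion. □

*Proof of Theorem 3.2.* Part (i) follows from Lemma 3.3 and $g_{n+1}=Ks_n$. If some $\rho_n$ vanishes, so do all later residuals.

For (ii), write $J=\lambda I$. The matrix $(T(\sigma)-\lambda I)/(1-\lambda)$ is positive semidefinite with unit diagonal, and its kernel is spanned by a vector without zero entries. It is thus the Gram matrix of unit vectors $v_0,\dots,v_{m+1}\in\mathbb R^{m+1}$, any $m+1$ of which are independent. Since it is a Toeplitz matrix, there is an orthogonal $U$ with $Uv_j=v_{j+1}$ for $j\le m$.

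Put $y_n=\sigma^nU^nv_0$. Then $\langle y_{n+1},y_i\rangle=\|y_{n+1}\|^2/(1-\lambda)$ for $n-m\le i\le n$. The affine hull of $y_{n-m},\dots,y_n$ is therefore the hyperplane whose point of least norm is $y_{n+1}/(1-\lambda)$. If we prescribe $g_i=y_i$ for $i\le m$, then $g_{n+1}=Ks_n=y_{n+1}$ for all $n\ge m$.

For (iii) in case (A), set $a_j=\alpha$ in (3.2) and use $\coth\alpha-1/\sinh\alpha=\tanh(\alpha/2)$. The form becomes $\sum_j(v_j-v_{j-1})^2/(2\sinh\alpha)$ plus a diagonal form with entries in $[0,1]$. The Laplacian of a path with $m+2$ vertices has largest eigenvalue $2\mu_m$. Hence
$$\frac{\mu_m}{\sinh\alpha}\le\frac1\gamma\le\frac{\mu_m}{\sinh\alpha}+1,$$
which gives (3.1). In case (B), the claim follows from $\lambda_{\max}(T(1))=m+2$. □

## 4. Convergence analysis for nonlinear problems

### 4.1. Assumptions and main theorem

From now on DIIS starts from a single point $x_0$, as in (1.2).

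**Assumptions and Notations 4.1.** *We assume that either*
$$0<\gamma\le\Gamma<1\qquad\text{or}\qquad1<\gamma\le\Gamma<m+2,$$
*so that $\sigma<1$. For some $L>0$, the function $g$ is defined for $\|x-x^*\|\le1/L$ and satisfies there*
$$\|g(x)-J(x-x^*)\|\le L\|x-x^*\|^2. \tag{4.1}$$
*For $v\ne0$, the relative residual after $m$ GMRES steps is denoted by*
$$\omega(v):=\min\big\{\|q(J)v\|/\|v\|\ :\ \deg q\le m,\ q(0)=1\big\}\in[0,1].$$

Condition (4.1) holds for some $L$ whenever $g'$ is Lipschitz continuous near the root $x^*$.

**Theorem 4.2.** *(Convergence of DIIS without safeguards)* *Under Assumptions 4.1 there is $c_*>0$, depending only on $m,\gamma,\Gamma$, with the following property. Let $g(x_0)\neq0$, put $\omega=\omega(g(x_0))$, and suppose that*
$$L\|x_0-x^*\|\le c_*\,\omega^{2m+14}. \tag{4.2}$$

*(i) The iteration (1.2) is well defined for all $n$. Every history is linearly independent, and $\sum_i|c_i|\le C$ in every step.*

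*(ii) There holds $\|x_n-x^*\|\le C\sigma^n\|x_0-x^*\|$ for all $n$.*

*(iii) There holds $\|g_{n+1}-Ks_n\|\le C\sigma^{n/2}\|s_n\|$ for all $n$.*

*(iv) There holds $\|g_{n+1}\|\ge c^{n+1}\omega^2\|g_n\|$ for all $n$. Among any $m+1$ consecutive indices $n>m$, at least one satisfies $\|g_{n+1}\|\ge c\|g_n\|$. In particular, the convergence is not q-superlinear.*

**Corollary 4.3.** *Let Assumptions 4.1 hold with $V=\mathbb R^D$, and let $J$ have more than $m$ distinct eigenvalues. Then (i)–(iv) hold on a set of starting values that has Lebesgue density one at $x^*$.*

*Proof.* Let $\Omega$ consist of the vectors with nonzero components in more than $m$ eigenspaces. It is an open cone of full measure with $J\Omega=\Omega$, and $\omega$ is continuous and positive on it. Let $\Sigma\subset\Omega$ be a compact set of unit vectors. Since $g(x^*+tv)/t\to Jv$ uniformly on $\Sigma$, (4.2) holds at $x^*+tv$ for all $v\in\Sigma$ and all $0<t<t_0(\Sigma)$. Such sets $\Sigma$ exhaust the unit sphere in measure. □

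### 4.2. The history as a configuration on the line

Let $\varsigma=\pm1$ be the sign for which $\varsigma K$ is positive definite, and let $k>0$ be the distance from $1$ to $[\gamma,\Gamma]$. We use the equivalent inner product
$$(x,y):=\langle x,(\varsigma K)^{-1}y\rangle,\qquad|x|^2:=(x,x)\le\|x\|^2/k.$$

Suppose the $n$-th history is linearly independent, and let $d=n-\ell(n)+1$ be its length. For $1\le i\le d$, let $W_i$ be the span of its $i$ newest members. Let $w_i\in W_i$ be the vector whose product $(\cdot,\cdot)$ with each of them is $1$. Their affine hull then has $|\cdot|$-distance $1/|w_i|$ from the origin. With $W_0=\{0\}$ and $w_0=0$, we define
$$p_i=p_i^{(n)}:=\rho_n^2|w_i|^2,\qquad\kappa:=\varsigma(1-\lambda_n),\qquad R_i:=\kappa-p_i.$$
Note that $\kappa\asymp1$ and $|Ks_n|^2=\kappa\rho_n^2$.

By (2.1), $(Ks_n,g_j)=\varsigma\rho_n^2$ for every $g_j$ in the history. The projection of $Ks_n$ onto $W_i$ in the new inner product is therefore $\varsigma\rho_n^2w_i$, and
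$$(w_i,Ks_n)=\varsigma p_i,\qquad\operatorname{dist}_{|\cdot|}(Ks_n,W_i)^2=\rho_n^2R_i. \tag{4.3}$$
Together with $1/|w_d|\le|s_n|$, this gives
$$0=p_0\le p_1\le\dots\le p_d\le\kappa,\qquad p_d\ge k. \tag{4.4}$$

For any strictly increasing configuration $0=p_0<\dots<p_d$ with gaps $\Delta_i=p_{i+1}-p_i$, we put
$$\chi_{ij}:=\frac{\Delta_i\Delta_j}{(p_j-p_i)(p_{j+1}-p_{i+1})},\qquad\chi(p):=\min\Big\{\min_{0\le i<d}\frac{\Delta_i}{p_d},\ \min_{0\le i<j<d}\chi_{ij}\Big\}.$$
If a gap vanishes, we set $\chi(p)=0$. The number $\chi(p)$ is invariant under scaling, and
$$\min_i(\Delta_i/p_d)^2\le\chi(p)\le1. \tag{4.5}$$
We abbreviate $\chi_n=\chi(p^{(n)})$.

A DIIS step will turn out to act on the points through the Möbius transformation
$$F(p):=p+\frac{(1-\varsigma p)^2}{\kappa-p}=\kappa+2\varsigma\lambda_n+\frac{\lambda_n^2}{\kappa-p}.$$
On $[0,\kappa]$ we have $1-\varsigma p\ge\min\{1,\gamma\}$. For points below $\kappa$ it follows that
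$$F(p_i)\asymp\frac1{R_i},\qquad F(p_j)-F(p_i)=\frac{\lambda_n^2(p_j-p_i)}{R_iR_j}. \tag{4.6}$$

The next lemma is the central estimate. A step can shrink individual relative gaps drastically, but it shrinks $\chi$ by at most a constant factor.

**Lemma 4.4.** *Let $d=m+1$, and let $p$ satisfy (4.4) with $\chi=\chi(p)>0$. Define $p'_0=0$ and $p'_{i+1}=F(p_i)$ for $0\le i\le m$. Then $\chi(p')\gtrsim\chi$.*

*Proof.* We use (4.6) together with $\Delta_i\gtrsim\chi$, $R_i\lesssim1$, $R_0\asymp1$ and $R_m\ge\Delta_m$. There are four kinds of terms in $\chi(p')$.

(a) For $0\le i<j<m$, (4.6) gives $\chi'_{i+1,j+1}=\chi_{ij}$.

(b) For $0\le j<m$,
$$\chi'_{0,j+1}=\frac{F(0)\,\big(F(p_{j+1})-F(p_j)\big)}{F(p_j)\,\big(F(p_{j+1})-F(0)\big)}\asymp\frac{\Delta_j}{p_{j+1}}\ge\chi.$$

(c) We have $\Delta_0'/p'_{m+1}\asymp R_m\ge\Delta_m\gtrsim\chi$.

(d) For $0\le i<m$,
$$\frac{\Delta'_{i+1}}{p'_{m+1}}\asymp\frac{\Delta_iR_m}{R_iR_{i+1}},\qquad\text{where }R_i=R_m+(p_m-p_i).$$
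If $R_m\ge p_m-p_i$, this is $\gtrsim\Delta_i\gtrsim\chi$. Otherwise $R_i\le2(p_m-p_i)$. Moreover, $R_m\ge\Delta_m$ implies
$$\frac{R_m}{R_{i+1}}=\frac{R_m}{R_m+p_m-p_{i+1}}\ge\frac{\Delta_m}{p_{m+1}-p_{i+1}}.$$
In that case $\Delta_iR_m/(R_iR_{i+1})\ge\chi_{im}/2\geq\chi/2$. □

**Lemma 4.5.** *(One nonlinear step)* *There is $c_0>0$ with the following property. Let the $n$-th history be linearly independent, and put $t=\rho_{n+1}/\rho_n$. Suppose that for some $X\in(0,1]$,*
$$\chi_n\ge X,\qquad\eta_n\le c_0X^3,\qquad\text{and, if }n<m,\quad t^2\ge X/4.$$
*Then the $(n+1)$-st history is linearly independent, and*
$$p^{(n+1)}_{i+1}\asymp\frac{t^2}{R_i},\qquad\Delta_0^{(n+1)}\asymp t^2,\qquad\Delta^{(n+1)}_{i+1}\gtrsim t^2\Delta_i^{(n)} \tag{4.7}$$
*whenever the left hand sides are defined. If $n\ge m$, then also $\chi_{n+1}\gtrsim\chi_n$.*

*Proof.* The new history retains $r=\min\{d,m\}$ old members. For $0\le i\le r$, let $h_i$ be the component of $g_{n+1}$ that is $(\cdot,\cdot)$-orthogonal to $W_i$. By (4.3),
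$$\frac{|h_i|}{\rho_n}=\sqrt{R_i}+O(\eta_n),\qquad b_i:=1-(w_i,g_{n+1})=1-\varsigma p_i+O(\eta_n)\asymp1. \tag{4.8}$$
If $h_i\ne0$, the vector $w_{i+1}$ of the new history equals $w_i+b_ih_i/|h_i|^2$. If that history is independent, we thus have
$$t^{-2}p^{(n+1)}_{i+1}=p_i+\frac{\rho_n^2b_i^2}{|h_i|^2}. \tag{4.9}$$

We claim that $R_r\gtrsim X$ and $h_r\neq0$. For $n\ge m$, we have $R_m\ge\Delta_m\gtrsim X$, and (4.8) gives $h_m\ne0$.

For $n<m$, suppose that $h_r=0$. Since $b_r\ne0$, the affine hull of the new history is then all of $W_r$, which contradicts $t>0$. So $h_r\ne0$, and (4.9), with (4.4) at step $n+1$, yields $|h_r|/\rho_n\gtrsim t\gtrsim\sqrt X$. The claim follows from (4.8).

In particular, the new history is independent, and $R_i\gtrsim X$ for $i\le r$. Inserting (4.8) into (4.9) gives
$$t^{-2}p^{(n+1)}_{i+1}=F(p_i)+O(\eta_nX^{-3/2})=F(p_i)+O(c_0X).$$
By (4.6), all gaps of the configuration $p'=(0,F(p_0),\dots,F(p_r))$ are $\gtrsim X$. For small $c_0$, every difference of two points of $t^{-2}p^{(n+1)}$ therefore agrees with the corresponding difference in $p'$ up to a factor in $[1/2,2]$. Now (4.7) follows from (4.6). Also $\chi_{n+1}\ge\chi(p')/16$, and for $n\ge m$ Lemma 4.4 applies. □

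### 4.3. Proof of Theorem 4.2

We take $x^*=0$. On the ball $B$ of radius $\min\{1,\gamma/2\}/L$, (4.1) gives $\|g(x)\|\asymp\|x\|$. For small $c_*$ we have $x_0\in B$ and
$$\varepsilon:=L\|g_0\|\lesssim c_*\omega^{2m+14}.$$
We put $\rho_j:=\|g_0\|$ for $j<0$, and
$$t_j:=\frac{\rho_j}{\rho_{j-1}},\qquad\theta_j:=\frac{\rho_j}{\rho_{j-m-1}},\qquad X_j:=\min\{\omega^2,\chi_0,\dots,\chi_j\}.$$

Fix $c_0\le k/2$ small enough for Lemmas 2.1, 3.3 and 4.5. We call step $j$ *regular* if its history is independent, $X_j>0$, $x_{j+1}\in B$, and
$$\eta_j\le c_0\,\sigma^{j/2}X_j^3. \tag{4.10}$$
Let $n\ge0$, and suppose that all steps $j<n$ are regular. We show that step $n$ is regular. No constant below depends on $n$.

*Step 1: The absolute size of the nonlinear term.* The bounds (4.10) are summable, so Lemma 3.3 gives
$$\rho_j\lesssim\sigma^{j-i}\rho_i\qquad(-m-1\le i\le j\le n). \tag{4.11}$$
Let $0\le j\le n$. The coefficients of step $j$ are bounded by Lemma 2.1. The members of its history have norm $\lesssim\rho_{j-m-1}\lesssim\|g_0\|$. By (2.3) and (4.1), $\|x_{j+1}\|\lesssim\rho_{j-m-1}$. Hence $x_{j+1}\in B$ for small $c_*$, and
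$$\|g_{j+1}-Ks_j\|\lesssim L\rho_{j-m-1}^2. \tag{4.12}$$

*Step 2: The initial phase.* Let $j\le\min\{n,m\}$. By (4.12) and induction on $j$, both $g_j$ and $s_j$ have the form $q(J)g_0+O(\varepsilon\|g_0\|)$ with $\deg q\le j$ and $q(0)=1$. Also $g_0$ still belongs to the history. For small $c_*$ we obtain
$$\tfrac12\omega\|g_0\|\le\rho_j\le\|g_0\|,$$
so that $t_j\ge\omega/2$ and $\theta_j\ge\omega/2$.

*Step 3: Propagation.* Lemma 4.5 now applies to every step $j<n$, with $X=X_j$. In particular, the $n$-th history is independent.

We have $\Delta_0^{(j)}\asymp t_j^2$ for $0\le j\le n$; for $j=0$ this follows from (4.4). Iterating (4.7) and using (4.11), we find
$$\Delta_i^{(j)}\gtrsim(\rho_j/\rho_{j-i-1})^2\gtrsim\theta_j^2.$$
With (4.5) and the last assertion of Lemma 4.5, this yields
$$\theta_j^4\lesssim\chi_j\lesssim t_j^2\quad(0\le j\le n),\qquad\chi_{j+1}\gtrsim\chi_j\quad(m\le j<n). \tag{4.13}$$
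It follows that $X_n>0$, and, by Step 2, that
$$\chi_j\ge c^{j+1}\omega^4\quad(0\le j\le n),\qquad\theta_n=t_{n-m}\cdots t_n\gtrsim X_n^{(m+1)/2}. \tag{4.14}$$

*Step 4: Degeneracy is preceded by fast convergence.* We claim that
$$\rho_{n-m-1}\lesssim\|g_0\|\,(X_n/\omega^4)^{m+7}. \tag{4.15}$$
Put $H=4(m+7)$. Suppose first that $X_n=\omega^2$, or that $X_n=\chi_j$ for some $j\le(H+1)(m+1)$. Then $X_n\gtrsim\omega^4$ by (4.14), and (4.15) follows from (4.11).

Otherwise $X_n=\chi_j$ with $(H+1)(m+1)<j\le n$. Let $j_h=j-h(m+1)$. For $1\le h\le H$, a bounded number of applications of (4.13) gives $\theta_{j_h}^4\lesssim\chi_{j_h}\lesssim\chi_j$. Therefore
$$\rho_{n-m-1}\lesssim\rho_{j_1}=\rho_{j_{H+1}}\prod_{h=1}^H\theta_{j_h}\lesssim\|g_0\|\,X_n^{m+7},$$
which proves (4.15).

*Step 5: Closing the induction.* By (4.11) we also have $\rho_{n-m-1}\lesssim\sigma^n\|g_0\|$. We take the geometric mean of this bound and (4.15), and use (4.12) and (4.14):
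$$\eta_n\lesssim\frac{L\rho_{n-m-1}}{\theta_n}\lesssim\varepsilon\,\sigma^{n/2}\Big(\frac{X_n}{\omega^4}\Big)^{(m+7)/2}X_n^{-(m+1)/2}\lesssim c_*\,\sigma^{n/2}X_n^3.$$
For small $c_*$ this is (4.10). All steps are thus regular, and (i)–(iii) follow from Step 1 and (4.10).

*Step 6: Proof of (iv).* Since $\eta_n\le k/2$, we have $\|g_{n+1}\|\asymp\rho_n$, and hence $\|g_{n+1}\|/\|g_n\|\asymp t_n$. The first assertion follows from (4.13) and (4.14).

For the second, recall that $\kappa\ge k$. By (4.7) there is $c>0$ such that, for $i\le m$ and $n>m$, the inequalities $p_i^{(n-1)}\le k/2$ and $t_n\le c$ imply $p_{i+1}^{(n)}\le k/2$. Starting from $p_0=0$, a run of $m+1$ consecutive indices with $t_n\le c$ would produce a history with $p_{m+1}\le k/2$. This contradicts (4.4). □

## 5. The exceptional starting values

Condition (4.2) excludes starting values whose residual is very close to a sum of at most $m$ eigenspaces. We now show that some exclusion is necessary, however close $J$ is to the identity. The failure resembles that of the multivariate secant method for badly placed interpolation points [10, Chapter 11]. Here the method generates those points itself.

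**Theorem 5.1.** *(Closeness to the root is not sufficient)* *Let $m\ge2$ and $V=\mathbb R^D$ with $D\ge3$. Let $g$ be $C^2$ near its root $x^*$, with symmetric positive definite Jacobian $J$ at $x^*$. Let $u$ be a unit eigenvector of $J$ for a simple eigenvalue $\lambda\ne1$, and suppose that $b:=\frac12g''(x^*)[u,u]$ is not a multiple of $u$.*

*Then for every $R>0$, every neighbourhood of $x^*$ contains a nonempty open set of starting values for which $g_0,g_1,g_2$ are linearly independent and $\|x_3-x^*\|>R$.*

*Proof.* Take $x^*=0$, put $\nu=1-\lambda$, and let $P$ be the orthogonal projector onto $u^\perp$. Let $x_0=\varepsilon u+\varepsilon^2w$ with $w\in u^\perp$. As $\varepsilon\to0$, uniformly for bounded $w$,
$$
\begin{aligned}
g_0&=\varepsilon\lambda u+\varepsilon^2(Jw+b)+o(\varepsilon^2),\\
g_1&=\varepsilon\nu\lambda u+\varepsilon^2(JKw-Jb+\nu^2b)+o(\varepsilon^2).
\end{aligned}
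$$
The line through $g_0$ and $g_1$ has direction $u+O(\varepsilon)$. Any point on it of norm $O(\varepsilon^2)$ has affine coordinates $(\xi_0,\xi_1)=(-\nu/\lambda,1/\lambda)+O(\varepsilon)$. For these,
$$\xi_0N(x_0)+\xi_1N(x_1)=-\varepsilon^2\nu b+o(\varepsilon^2). \tag{5.1}$$
The point of least norm on the line is $s_1=\varepsilon^2y+o(\varepsilon^2)$, where
$$\lambda y=J(K-\nu I)w-(J+\nu\lambda I)Pb.$$
Since $\lambda$ is simple, $w\mapsto y$ is an affine bijection of $u^\perp$.

By (2.3) and (5.1), $x_2=O(\varepsilon^2)$ and $g_2=\varepsilon^2(Ky+\nu b)+o(\varepsilon^2)$. Let $z$ be $g_2$ minus its orthogonal projection onto the line. Then
$$z=\varepsilon^2(\nu Pb-Jy)+o(\varepsilon^2),\qquad z=Pz+O(\varepsilon\|Pz\|).$$
The leading term vanishes at $y^*=\nu J^{-1}Pb\ne0$.

Restrict $w$ to a closed ball, centred at the preimage of $y^*$, on which $\|y-y^*\|\le\|y^*\|/10$. Choose a unit vector $e\in u^\perp$ at an angle of $45^\circ$ to $y^*$. The continuous maps $w\mapsto\varepsilon^{-2}Pz$ converge uniformly to an affine bijection that vanishes at the centre of the ball. By Brouwer's theorem, for all small $\varepsilon>0$ and $h>0$ there is a $w$ in the ball with $Pz=\varepsilon^2he$.

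For this $w$, the vectors $s_1$ and $z$ are orthogonal to $g_1-g_0$ and enclose an angle between $30^\circ$ and $60^\circ$. Hence $g_0,g_1,g_2$ are independent, and $s_2=s_1+\tau z$ with $|\tau|\ge\|s_1\|/(2\|z\|)$. Apply (5.1) both to $s_1$ and to $g_2-z$. Then (2.3) becomes
$$Jx_3=O(\varepsilon^2)-\tau\varepsilon^2\big(\nu b+o(1)\big),$$
with error terms uniform in $h$. Fix a small $\varepsilon$ and let $h\to0$. Then $|\tau|\to\infty$, and so $\|x_3\|\to\infty$. Finally, $x_3$ depends continuously on $x_0$ wherever $g_0,g_1,g_2$ are independent, which gives an open set of starting values. □

If $g$ is defined only on a bounded set, the iteration thus leaves the domain of $g$ from starting values arbitrarily close to the root.

## 6. Concluding remarks

Under Assumptions 4.1, the usual hypotheses on the whole DIIS run can be replaced by the single condition (4.2) on its starting value. The nonlinear problem then inherits the linear bound $\sigma$. For this class, that answers the question of [14] about the effect of dropping old iterates: the guarantee for linear problems survives a mild nonlinearity, and the convergence is not q-superlinear.

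The speed-ups in the sample calculations of [14] are $43/22$, $21/12$ and $43/21$, close to the values in Figure 1. This agreement is only suggestive. Our bound concerns the worst case, individual runs may be much faster, and Coupled Cluster Jacobians are not symmetric.

Two questions remain open. First, the examples attaining $\sigma$ use a prescribed history, and we do not know whether $\sigma$ is also optimal among runs started from a single point. Second, the ordering (4.4) depends on $I-J$ being symmetric and definite. Whether DIIS without safeguards converges from most nearby starting values for generic indefinite or nonsymmetric $I-J$ is not decided here.
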